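\documentclass[final]{IEEEtran}
\usepackage{amsmath, amssymb}
\usepackage[noadjust]{cite}

\title{An Elementary Proof of the Lyapunov Functions Family
Certificate for Lossless Swing Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Direct methods certify the transient stability of a power system
without simulating its post-fault dynamics. In the method of Vu and
Turitsyn, each solution of a linear matrix inequality gives a function
that decays in a polytope of angle differences. A state in the polytope
returns to equilibrium if the function there is below its minimum over
the flow-out boundary. This paper gives a short, self-contained proof of
that result in its original setting: lossless swing equations with
positive inertia, damping and coupling, and equilibrium angle
differences smaller than $\pi/2$. The proof applies one identity twice.
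Applied to the given function, it confines the trajectory. Applied to
one explicit member of the family, it makes the trajectory converge. No
matrix factorization or invariance principle is used. As a by-product,
the certificate remains valid when the given function is not positive
definite.
\end{abstract}

\section{Introduction}

After a fault is cleared, a grid operator needs to know whether the
generators will return to synchronous operation. Simulating every
credible fault is expensive. Direct methods instead compare the value of
a scalar function at the post-fault state with a threshold
\cite{Varaiya,Chiang}. The function is traditionally the energy of the
system. Other choices have been derived from the Popov criterion, by
Willems and Willems \cite{Willems} and by Hill and Chong \cite{Hill}
among others.

Vu and Turitsyn \cite{LFF} proposed to work with a whole convex cone of
such functions, the Lyapunov Functions Family (LFF), described by a
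Linear Matrix Inequality (LMI). Their central result says that each
member decays in a polytope around the equilibrium and yields an
invariant estimate of the stability region. Their proof factors the LMI,
completes a square, applies LaSalle's invariance principle, and then
considers the motion on the set where the derivative of the function
vanishes. The extension to structure-preserving models \cite{Geometry}
follows the same route. For a related family, Aolaritei, Lee, Vu and
Turitsyn \cite{Aolaritei} obtain the decay without factorization, by the
standard S-procedure computation \cite{Boyd}. We use that computation
too. Most of the work then lies in proving convergence, because the LMI
is not strict and the resulting decay estimate says nothing about the
velocities.

This paper makes two contributions, both for lossless networks with
positive parameters and equilibrium angle differences below $\pi/2$.
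First, we simplify the convergence proof by observing that it need not
be carried out for an arbitrary member of the family. All members decay
in the same polytope. Once the given member has confined the trajectory,
we may switch to any other, and there is one whose LMI matrix is
diagonal and whose derivative controls both angles and velocities.
Second, since the given member is used only through its continuity and
monotonicity, the certificate holds under weaker positivity assumptions
than in \cite{LFF}.

The ingredients have earlier sources. The special member is the energy
modified by an angle--velocity cross term, a classical device usually
attributed to Chetaev. Terms of this type occur in Popov-type functions
for power systems and in the strict Lyapunov functions of Weitenberg, De
Persis and Monshizadeh \cite{Weitenberg}. Up to a factor, the quadratic
part of our function is the functional in Choi and Li
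\cite[Eq.~(3.5)]{ChoiLi}. Our last step, which centers a monotone
function at a limit point, is familiar from Opial's argument
\cite{Opial}. What we add is their use to shorten the proof of the LFF
certificate. The proof relies on no result from these works.

Section \ref{sec:model} describes the model, and Section
\ref{sec:family} states the result and the idea of the proof. Section
\ref{sec:screening} records the forms of the certificate used in
screening. Section \ref{sec:example} shows on two machines that the
threshold cannot be omitted. Sections \ref{sec:discussion} and
\ref{sec:forward} compare the proof with earlier ones and describe its
limits. The complete proof is in the Appendix.

\section{Transient Stability of Lossless Power Systems}\label{sec:model}

As in \cite{LFF}, the rotor angles $\delta_k$ of $n$ generators obey
\begin{align}\label{eq.swing}
 m_k\ddot\delta_k+d_k\dot\delta_k+\sum_j a_{kj}\sin\delta_{kj}=P_k,
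\end{align}
where $\delta_{kj}=\delta_k-\delta_j$. The inertias $m_k$ and dampings
$d_k$ are positive. The coupling $a_{kj}=a_{jk}$ is the product of a
susceptance and two voltage magnitudes. It is positive on the edge set
$\mathcal{E}$ of the network and zero otherwise. We fix an equilibrium
$\delta^*$ with $|\delta_{kj}^*|<\pi/2$ on every edge.

Let $x$ be the column vector with blocks $x_1=\delta-\delta^*$ and
$x_2=\dot\delta$. Let $M$, $D$, $S$ be the diagonal matrices with
entries $m_k$, $d_k$, $a_{kj}$. Orient each edge, and let $E$ be the
incidence matrix, so that $E\delta=(\delta_{kj})_{\{k,j\}\in\mathcal{E}}$.
Then \eqref{eq.swing} reads
\begin{align}\label{eq.state}
 \dot x=Ax-BF(Cx),
\end{align}
with
\begin{align*}
 A=\begin{bmatrix}O&I\\O&-M^{-1}D\end{bmatrix},\quad
 B=\begin{bmatrix}O\\M^{-1}E^TS\end{bmatrix},
\end{align*}
and $C=[E\;\;O]$. The vectors $y=Cx$ and $F=F(Cx)$ have entries
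\begin{align*}
 y_{kj}=\delta_{kj}-\delta_{kj}^*,\qquad
 F_{kj}=\sin\delta_{kj}-\sin\delta_{kj}^*.
\end{align*}
The vector field is globally Lipschitz, so solutions are unique and
exist for all time.

We work in the open polytope
\begin{align*}
 \mathcal{P}=\{x:\ |\delta_{kj}+\delta_{kj}^*|<\pi
 \text{ for all }\{k,j\}\in\mathcal{E}\}.
\end{align*}
Our assumption on $\delta^*$ says exactly that the equilibrium $x=0$
lies in $\mathcal{P}$, which is implicit in \cite{LFF}. In $\mathcal{P}$
the nonlinearity satisfies the sector bound
\begin{align}\label{eq.sector}
 0<F_{kj}/y_{kj}<1\qquad\text{whenever } y_{kj}\neq0 .
\end{align}
Indeed,
\begin{align*}
 \frac{F_{kj}}{y_{kj}}
 =\cos\frac{\delta_{kj}+\delta_{kj}^*}{2}\cdot
  \frac{\sin(y_{kj}/2)}{y_{kj}/2}.
\end{align*}
The first factor lies in $(0,1]$. The second lies in $(0,1)$, because
$|y_{kj}|\le|\delta_{kj}+\delta_{kj}^*|+2|\delta_{kj}^*|<2\pi$.

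\section{Family of Lyapunov Functions and the Stability Certificate}
\label{sec:family}

Let $Q$ be a symmetric $2n\times2n$ matrix, and let $K$ and $H$ be
diagonal matrices indexed by the edges. The family of \cite{LFF} is
defined by the LMI
\begin{align}\label{eq.LMI}
 L=\begin{bmatrix}A^TQ+QA&R\\R^T&-2H\end{bmatrix}\le0,
\end{align}
where $R=QB-C^TH-(KCA)^T$. Its members are the functions
\begin{align}\label{eq.V}
 V(x)=\tfrac12x^TQx-\!\!\sum_{\{k,j\}\in\mathcal{E}}\!\!
 K_{kj}\big(\cos\delta_{kj}+\delta_{kj}\sin\delta_{kj}^*\big).
\end{align}

A point of the boundary $\partial\mathcal{P}$ belongs to the
\emph{flow-out boundary} $\partial\mathcal{P}^{out}$ if some edge
satisfies both $|\delta_{kj}+\delta_{kj}^*|=\pi$ and
$\delta_{kj}\dot\delta_{kj}\ge0$. In particular, every boundary point
with zero velocity belongs to $\partial\mathcal{P}^{out}$. The threshold
and the certified set are
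\begin{align*}
 V_{\min}=\inf_{\partial\mathcal{P}^{out}}V,\qquad
 \mathcal{R}=\{x\in\mathcal{P}:V(x)<V_{\min}\}.
\end{align*}

\medskip
\noindent\textbf{Theorem.} {\itshape Let $m_k,d_k>0$, and let $a_{kj}>0$
and $|\delta_{kj}^*|<\pi/2$ on every edge. Suppose that $Q,K,H$ satisfy
\eqref{eq.LMI}.
\begin{enumerate}
\item[(a)] $\dot V\le0$ in $\mathcal{P}$. If $Q$ and $H$ are positive
definite, then $V$ decreases strictly along every nonstationary
trajectory while it is in $\mathcal{P}$.
\item[(b)] Every trajectory starting in $\mathcal{R}$ stays in
$\mathcal{R}$ and converges to a state with $\dot\delta=0$ and
$\delta_{kj}=\delta_{kj}^*$ on every edge.
\end{enumerate}}
\medskip

For a connected network, the limit in (b) is $\delta^*$ up to a uniform
shift of the angles, which represents the same operating point. The
central result of \cite{LFF} is the case of positive $Q,K,H$. In that
case $a_{kj}>0$ is no extra restriction, since the LMI forces it
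(Appendix \ref{app.sign}). Part (b) needs no sign assumption on $Q$ or
$K$, and only the inequality $H\ge0$ that is contained in
\eqref{eq.LMI}.

We prove (a) in Appendix \ref{app.decay} by evaluating the quadratic
form of $L$ at the vector $(x,-F)$. We prove (b) in Appendix
\ref{app.convergence} with the help of one explicit member of the
family. Fix $\lambda>\max_k m_k/d_k$ and take
\begin{align}\label{eq.member}
 Q_0=\begin{bmatrix}D&M\\M&\lambda M\end{bmatrix},\quad
 K_0=\lambda S,\quad H_0=S.
\end{align}
In mechanical terms, this member comes from multiplying the equations of
motion by $x_1+\lambda x_2$, whereas the energy comes from multiplying
them by $x_2$. The single inequality $\lambda D>M$ makes $Q_0$ positive
definite and also makes the function dissipate in every velocity.

\section{Certificates for Contingency Screening}\label{sec:screening}

A post-fault state $x_0\in\mathcal{P}$ is certified as soon as $V(x_0)$
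is smaller than $V_{\min}$, or than any valid lower bound for it. The
computation of such bounds is a separate question, which we do not
address.

The same test applies to $x_0\in\partial\mathcal{P}$. If
$V(x_0)<V_{\min}$, then $x_0\notin\partial\mathcal{P}^{out}$, so the
velocity points strictly inward on every face through $x_0$. The
trajectory therefore enters $\mathcal{R}$ immediately.

The convex certificate of \cite{LFF} uses the smaller polytope
$|\delta_{kj}|<\pi/2$ and its own flow-out boundary. Appendix
\ref{app.convergence} applies to it with only the equations of the faces
changed.

\section{Example: Classical 2 Bus System}\label{sec:example}

An informal sentence in \cite[Sec.~III]{LFF} says that remaining in
$\mathcal{P}$ is by itself enough for convergence to $\delta^*$. That
sentence must be read together with the condition $V(x_0)<V_{\min}$,
which the convergence proof in \cite{LFF} also assumes.

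To see why, take two machines with equal inertia and equal damping.
Their angle difference obeys
\begin{align*}
 m\ddot\delta+d\dot\delta+a\sin\delta=P.
\end{align*}
Let $0\le P<a$ and $\delta^*=\arcsin(P/a)$. The equilibrium
$\delta=\pi-\delta^*$ lies on $\partial\mathcal{P}$, and its
characteristic equation is $ms^2+ds-a\cos\delta^*=0$. It is a saddle,
and the negative root $s$ has eigenvector $(1,s)$. One branch of its
stable manifold thus arrives from the side $\delta<\pi-\delta^*$. A
trajectory on this branch, started near the saddle, stays in
$\mathcal{P}$ forever and does not converge to $\delta^*$.

\section{Discussion of the Proof}\label{sec:discussion}

The shortest earlier route known to us combines the decay computation of
\cite{Aolaritei} with the convergence argument of \cite{LFF,Geometry}.
After the invariance of $\mathcal{R}$, that argument has to
\begin{enumerate}
\item bound the trajectory, using the positivity of $V$;
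\item invoke LaSalle's principle, which rests on the invariance of limit
sets;
\item describe the set $\{\dot V=0\}$, using $H>0$;
\item solve the reduced system $\dot x=Ax$ on that set, where the
velocities are not yet known to vanish;
\item pass from the solutions inside that set back to the original
trajectory;
\item exclude limits on $\partial\mathcal{P}$.
\end{enumerate}
Steps 4 and 5 are asserted without details in \cite{LFF} and are not
mentioned in \cite{Geometry}. In \cite{Aolaritei}, strict decay is
inferred from the sector term. That term vanishes whenever the angles
are at equilibrium, so the velocities still need an argument under a
nonstrict LMI. Replacing LaSalle's principle by Barbalat's lemma, as is
done for related models in \cite{Monshizadeh}, also leaves a separate
step for the velocities.

In the present proof, steps 2 to 5 are replaced by the choice of one
convergent subsequence and a translation. No new derivative has to be
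computed, since the formula for the member \eqref{eq.member} is a case
of the decay identity. Step 1 is a $2\times2$ determinant, and step 6
reuses the observation that proves invariance. Beyond calculus and the
existence and uniqueness of solutions, part (b) uses only the
Bolzano--Weierstrass theorem.

The argument also gives two facts at no extra cost. First,
\eqref{eq.member} shows that the LMI always has a solution with positive
definite $Q,K,H$. Second, part (b) covers the classical energy, for
which $Q=\operatorname{diag}(O,M)$, $K=S$ and $H=0$. The energy is
counted as a member of the family in \cite{LFF}, but steps 1 and 3 do
not apply to it as written.

\section{Path Forward}\label{sec:forward}

The proof of (b) works for any continuous function $V$ that does not
increase along trajectories in $\mathcal{P}$. Candidates outside the
form \eqref{eq.V} therefore need no convergence proof of their own. On
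the other hand, the member \eqref{eq.member} relies on the lossless
structure and on damping at every machine. We make no claim for networks
with losses or for higher-order generator models. To carry the argument
over to such a model, one would look for a single function that plays
the role of this member.

\section{Appendix}

\subsection{Proof of the decay in the polytope $\mathcal{P}$}
\label{app.decay}

Since $CB=0$, differentiating \eqref{eq.V} along \eqref{eq.state} gives
$\dot V=x^TQ(Ax-BF)+F^TKCAx$. By the definition of $R$, this is
\begin{align}\label{eq.identity}
 \dot V=\frac12\begin{bmatrix}x\\-F\end{bmatrix}^T\!
 L\begin{bmatrix}x\\-F\end{bmatrix}-F^TH(y-F).
\end{align}
By \eqref{eq.LMI}, the first term is nonpositive and $H\ge0$. By
\eqref{eq.sector}, $F_{kj}(y_{kj}-F_{kj})\ge0$ in $\mathcal{P}$, with
equality only if $y_{kj}=0$. Hence $\dot V\le0$ in $\mathcal{P}$.

It remains to prove strictness, which is not needed for (b). Let $Q$ and
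$H$ be positive definite, and suppose that $V$ is constant on a time
interval spent in $\mathcal{P}$. On that interval $y=0$, so $\dot x=Ax$
and $x^TQx$ is constant. By analyticity, $x^TQx$ is constant along this
solution of the linear system for all real $t$, so the solution is
bounded. Its velocities are multiples of $e^{-d_kt/m_k}$ and must
therefore vanish. Thus the trajectory is stationary.
\hfill$\blacksquare$

\subsection{Proof of the invariance and of the convergence to equilibrium}
\label{app.convergence}

\emph{The given member confines the trajectory.} Let
$x(0)\in\mathcal{R}$, and let $[0,T)$ be the maximal interval on which
$x(t)\in\mathcal{P}$. On it $V(x(t))\le V(x(0))<V_{\min}$, so by
continuity of $V$,
\begin{align}\label{eq.barrier}
 \overline{\{x(t):0\le t<T\}}\cap\partial\mathcal{P}^{out}=\emptyset.
\end{align}
Suppose $T<\infty$. Then for some edge and some sign $\sigma$, the
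quantity $\sigma(\delta_{kj}+\delta_{kj}^*)$ reaches $\pi$ from below at
time $T$. At that time $\sigma\dot\delta_{kj}\ge0$ and
$\sigma\delta_{kj}=\pi-\sigma\delta_{kj}^*>0$. So
$x(T)\in\partial\mathcal{P}^{out}$, contrary to \eqref{eq.barrier}.
Hence $T=\infty$, and the trajectory stays in $\mathcal{R}$.

\emph{The explicit member makes it converge.} For the matrices
\eqref{eq.member},
\begin{align*}
 Q_0A&=\operatorname{diag}(O,\,M-\lambda D),\\
 Q_0B&=\begin{bmatrix}E^TS\\\lambda E^TS\end{bmatrix}
      =C^TH_0+(K_0CA)^T.
\end{align*}
So $R=0$ and $L=-2\operatorname{diag}(O,\,\lambda D-M,\,S)$. Up to a
constant, the corresponding function \eqref{eq.V} is
\begin{align*}
 J(x)=\tfrac12x^TQ_0x+\lambda\!\!\sum_{\{k,j\}\in\mathcal{E}}\!\!a_{kj}
 \int_{\delta_{kj}^*}^{\delta_{kj}}\!(\sin s-\sin\delta_{kj}^*)\,ds,
\end{align*}
and \eqref{eq.identity} becomes $\dot J=-N$, where
\begin{align*}
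 N(x)=x_2^T(\lambda D-M)x_2+y^TSF.
\end{align*}
By \eqref{eq.sector}, the integrals and the term $y^TSF$ are nonnegative
on $\overline{\mathcal{P}}$. The matrix $Q_0$ splits into $2\times2$
blocks with positive diagonal and determinants
$m_k(\lambda d_k-m_k)>0$. Hence, on $\overline{\mathcal{P}}$, we have
$N\ge0$ and $J(x)\ge c\|x\|^2$ for some $c>0$.

It follows that $x(t)$ is bounded and that
$\int_0^\infty N\,dt\le J(x(0))$. We can therefore choose
$t_i\to\infty$ such that $x(t_i)$ tends to a point
$\bar x\in\overline{\mathcal{P}}$ with $N(\bar x)=0$. Both terms of
$N(\bar x)$ vanish, and the first gives $\bar x_2=0$. Boundary points
with zero velocity lie in $\partial\mathcal{P}^{out}$, so
\eqref{eq.barrier} shows that $\bar x\in\mathcal{P}$. The second term
and \eqref{eq.sector} now give $C\bar x=0$.

Since $A\bar x=0$ and $C\bar x=0$, the translate $x(t)-\bar x$ is also a
solution of \eqref{eq.state} that stays in $\mathcal{P}$. So for
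$t\ge t_i$,
\begin{align*}
 c\|x(t)-\bar x\|^2\le J(x(t)-\bar x)\le J(x(t_i)-\bar x).
\end{align*}
The right side tends to $J(0)=0$ as $i\to\infty$. Thus
$x(t)\to\bar x$, which proves (b). \hfill$\blacksquare$

\subsection{Proof that the LMI forces positive couplings}\label{app.sign}

This subsection is not used in the proof of the theorem. It only checks
that the physical assumption $a_{kj}>0$ excludes no case of \cite{LFF}.
Let \eqref{eq.LMI} hold with $Q\ge0$ and $H>0$, for couplings of
arbitrary sign. Let $f$ be the coordinate vector of the edge $\{k,j\}$,
and put $v=D^{-1}E^Tf$, $u=(v,0)$ and $w=(0,a_{kj}v)$. Then $Au=0$ and
$Aw+Bf=a_{kj}u$. The quadratic form of the semidefinite matrix $L$
vanishes at $(u,0)$, so this vector lies in the kernel of $L$. Pairing
it with $(w,f)$ gives $u^TQ(Aw+Bf)=f^THCu$, that is,
\begin{align*}
 a_{kj}\,u^TQu=H_{kj}\,(1/d_k+1/d_j)>0.
\end{align*}
Hence $a_{kj}>0$. \hfill$\blacksquare$

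\end{document}
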